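# A local limit theorem for the stationary state of stochastic gradient descent with generic labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thermodynamic description of stochastic gradient descent (SGD) is built on a stationary density and its gradient. On a finite data set, however, each update is one of finitely many maps, and the stationary law can be a fractal. We give conditions under which the Fokker-Planck description is nevertheless correct at the level of densities. Consider a smooth model with $N$ weights and real-valued labels, near a local minimum with nondegenerate Hessian and gradient noise. Suppose that every direction in weight space is coupled to at least $8d(N+k+1)$ labels, where $k\ge4$ and $d$ is the largest multiplicity of a Hessian eigenvalue. Then, for almost every label vector and every sufficiently small learning rate $\eta$, the stationary law has a $C^k$ density. After rescaling, this density converges with $k$ derivatives to the predicted Gaussian, and the total variation error is $O(\sqrt\eta)$. For minibatching without replacement, observed at the ends of epochs, no convexity is needed. With replacement, we assume that the batch losses are strongly convex on a trapping ball. It follows that the entropy and entropy production computed from the true stationary law converge to their Fokker-Planck values.

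## 1 Introduction

Training by SGD is often modelled as diffusion on a loss landscape [1–3]. Adhikari *et al.* [4] developed this picture into a stochastic thermodynamics of learning. They write the stationary distribution as $e^{-\Phi}$, obtain a velocity field and an entropy production from $\nabla\Phi$, and test the fluctuation theorems numerically. They also find that minibatching without replacement (WOR) gives a much narrower distribution than minibatching with replacement (WR), centred at a displaced minimum. Related effects are described in Refs. [5, 6].

These thermodynamic quantities require a differentiable density. The Fokker-Planck (FP) equation has one because its noise is Gaussian. The algorithm itself only chooses among finitely many maps, and its stationary law may live on a Cantor set [7, 8]. Even estimating the mean of labels $\pm1$ produces a Bernoulli convolution. Such measures are singular for some parameters, and the classical smoothness results for them exclude an exceptional set of parameters, which here are learning rates [9, 10]. Does the density assumed by the FP theory exist for SGD, and is it the predicted one?

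Gaussian limits of the rescaled stationary law are classical [11] and have recently been sharpened [12]. But convergence in law or in Wasserstein distance cannot distinguish a smooth measure from a singular one. Fractal geometry provides densities in other settings. The transversality method [13] was extended to nonlinear, nonconformal maps by Feng and Simon [14]. They verify it for conformal or triangular systems, and products of these, in which the Lipschitz constants of any two maps sum to less than one. For SGD these constants tend to one. Results for weak contraction cover similarities whose rotations have a spectral gap [15], and generic skew products with linear fibres [16]. We know of no earlier local limit theorem for nonlinear SGD driven by minibatch noise alone.

Here we prove such a theorem near a nondegenerate minimum, for models with sufficiently many examples. When the Hessian has simple spectrum and the data are in general position, a number of examples linear in $N$ suffices. The architecture and the inputs are fixed, no noise is injected, and only a null set of real-valued labels is excluded. Outside that set the result holds for all small learning rates at once. The WOR case covers nonconvex networks, while the WR case needs strongly convex batch losses.

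The proof studies the sensitivity of the weights to the labels. The weights and their sensitivity together obey a recursion of the same type as SGD. We show that its stationary law has nearly full dimension when $\eta$ is small. Two independent training histories therefore rarely respond to the labels in nearly the same way, and averaging over labels forces the Fourier transform to decay. The averaging step comes from the transversality method [13]. Asking for transversality of most pairs of histories is in the spirit of Ref. [16], and deducing smoothness from a nondegenerate random derivative is the idea behind Malliavin calculus.

Sec. 2 states the FP prediction and three general lemmas. Sec. 3 applies them to the two kinds of minibatching. Sec. 4 proves the local limit theorem and draws its thermodynamic consequences. The remaining proofs are in the appendices.

## 2 Theoretical Methods

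### 2.1 Training dynamics and the Fokker-Planck prediction

There are $M$ examples, with labels $y\in\mathbb R^M$ and $C^\infty$ losses $\ell_i(\theta,y_i)$, $\theta\in\mathbb R^N$. The inputs and any regularizer are included in $\ell_i$. Let $\mathcal L$ be the average of all the losses, and $\mathcal L_B$ their average over a batch $B$ of $m<M$ distinct examples. One step of SGD is

$$\theta\mapsto\theta-\eta\nabla\mathcal L_B(\theta).$$

For WR, the batches are independent and uniform. For WOR, $n=M/m$ is an integer, and each epoch uses an independent, uniform ordered partition $w=(B_1,\dots,B_n)$. A *round* means one step for WR and one epoch for WOR. Brackets denote averages over batch choices.

At a critical point $\theta_0$ of $\mathcal L$, write $H$ for the Hessian. Write $g_i,H_i$ for the gradient and Hessian of $\ell_i$ there, and $g_B,H_B$ for those of $\mathcal L_B$. Put

$$b_w=\sum_{t'<t}H_{B_t}\,g_{B_{t'}}.$$

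**Box 1: The two stationary states**

| | WR | WOR |
|---|---|---|
| steps per round $q$ | $1$ | $n$ |
| centre $\theta_c$ | $\theta_0$ | $\theta_0+\eta(nH)^{-1}\langle b_w\rangle$ |
| width $s$ | $\eta^{1/2}$ | $\eta^{3/2}$ |
| noise covariance $Q$ | $\langle g_Bg_B^T\rangle$ | $\operatorname{Cov}(b_w)$ |

The diffusion matrix per round is $D_0=\eta s^2Q/2$. To leading order, the theory of Ref. [4] predicts that $Z=(\theta-\theta_c)/s$ has the centred Gaussian density $p_0$ whose covariance solves

$$q(H\Sigma+\Sigma H)=Q. \tag{1}$$

To state our hypotheses, define

$$a_i=\partial_{y_i}\nabla\ell_i(\theta_0,y_i),\qquad M_*=\min_{u\ne0}\#\{i:u\cdot a_i\ne0\}.$$

For squared error, $a_i$ is a multiple of the gradient of the network output at the $i$th input. If any $N$ of the $a_i$ are linearly independent, then $M_*=M-N+1$. Let $d$ be the largest multiplicity of an eigenvalue of $H$, and fix an integer $k\ge4$.

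- **(H1)** $\nabla\mathcal L(\theta_0)=0$, $H$ is positive definite, and the $g_i$ span $\mathbb R^N$.
- **(H2)** $M_*\ge8d(N+k+1)$.
- **(H3)** *(WR only.)* There are $\mu,\rho>0$ such that, for every $B$, we have $\nabla^2\mathcal L_B\succeq\mu I$ on the ball $|\theta-\theta_0|\le\rho$, and $|g_B|<\mu\rho$.

The spanning condition says that the WR diffusion matrix is positive definite, as is also assumed in Ref. [4]. Condition (H3) holds for all smooth convex losses with an $L_2$ penalty.

### 2.2 Contracting families and their sensitivities

Let $K\subset\mathbb R^\nu$ be compact and convex, with $0$ in its interior. Let $\lambda$ range over a compact box $\Lambda$, and let $w$ be uniform on a finite set. A *contracting family* consists of maps

$$F_w(x)=x-\eta\,h(x,\lambda)+\eta\kappa\,e_w(x,\lambda),\qquad 0<\eta\le\eta_0, \tag{2}$$

with $\kappa=\kappa(\eta)\in(0,1]$, such that:

- (a) $h$ and $e_w$ are smooth near $K\times\Lambda$. They may depend on $\eta$, but they and each of their derivatives are bounded on $K\times\Lambda$ uniformly in $\eta$.
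- (b) $h(0,\lambda)=0$ and $\langle e_w(x,\lambda)\rangle=0$.
- (c) $F_w(K)\subset K$, and the Jacobian satisfies $\|F_w'\|\le1-\mu\eta$ on $K$, for a fixed $\mu>0$.

We take $\eta_0\le\min(1,1/(2\mu))$. Constants $C,c$ never depend on $\eta$, and do not depend on $\lambda$ unless stated.

Put $s=\kappa\sqrt\eta$, and let $f_w(z)=F_w(sz)/s$ be the rescaled maps on $K/s$. For independent $w_1,w_2,\dots$, the limit

$$X=\lim_{t\to\infty}f_{w_1}\circ\cdots\circ f_{w_t}(0)$$

exists by (c). Its law is the unique stationary law on $K/s$, and every run started there converges to it in law. Define

$$A=h'(0,\lambda),\qquad Q=\langle e_w(0,\lambda)e_w(0,\lambda)^T\rangle,\qquad \Sigma_T=\int_0^Te^{-tA}Q\,e^{-tA^T}dt.$$

Averaging (c) gives $\|I-\eta A\|\le1-\mu\eta$. Hence $u\cdot Au\ge\mu|u|^2$ and $\|e^{-tA}\|\le e^{-\mu t}$.

**Lemma 1 (Gaussian approximation).** *Let $X_t$ be the rescaled chain started at $z$. Let $Y_t$ follow $Y\mapsto(I-\eta A)Y+\sqrt\eta\,e_w(0,\lambda)$, with the same start and the same choices of $w$. For all $t$ and $p\ge2$,*

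$$\langle|X_t|^p\rangle\le|z|^p+C_p,\qquad \langle|X_t-Y_t|^2\rangle^{1/2}\le C\sqrt\eta\,(1+|z|^2).$$

*If $z=0$, then*

$$\big|\langle e^{i\zeta\cdot X_t}\rangle-e^{-\zeta\cdot\Sigma_{\eta t}\zeta/2}\big|\le C\sqrt\eta\,(1+|\zeta|)^3. \tag{3}$$

*In particular $X$ has bounded moments and satisfies Eq. (3) with $\Sigma_\infty$.*

The class of contracting families is closed under differentiation in the parameter.

**Lemma 2 (Sensitivities).** *Let $\partial_1,\dots,\partial_R$ be derivatives along fixed directions in parameter space. For a small fixed $\epsilon>0$, the maps*

$$\hat F_w(x,G_1,\dots,G_R)=\Big(F_w(x),\ \big(F_w'(x)G_j+\epsilon\,\partial_jF_w(x)\big)_{j\le R}\Big) \tag{4}$$

*form a contracting family with the same $\kappa$. Its rescaled stationary state is $(X,\epsilon\partial_1X,\dots,\epsilon\partial_RX)$. Consequently $X$ is smooth in $\lambda$ for every history, and every moment of every derivative is bounded uniformly in $\eta$ and $\lambda$.*

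Lemma 1 gives no information on scales below $\sqrt\eta$. The next lemma bounds concentration on all scales, for every parameter value.

**Lemma 3 (Nearly full dimension).** *Suppose that $\Sigma_1\succeq cI$ for all $\eta$ and $\lambda$. For each $\delta>0$ there are $\eta_1,C>0$ such that*

$$\Pr(|\Pi X-\gamma|\le r)\le Cr^{R-\delta}$$

*for all $\eta\le\eta_1$, $\lambda\in\Lambda$, $0<r\le1$, $\gamma\in\mathbb R^R$, and all $R\times\nu$ matrices $\Pi$ with orthonormal rows.*

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

## 3 Minibatching randomizes the sensitivity to the labels

Fix labels $y^*$ and a minimum satisfying the hypotheses. By the implicit function theorem, the minimum continues to a smooth function $\theta_0(y)$ on a small box $\mathcal Y$ around $y^*$. From now on $H,g_B,b_w$ are evaluated along this branch, and their label derivatives are total derivatives.

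### 3.1 Minibatching with replacement

In the coordinate $x=\theta-\theta_0(y)$, a step has the form of Eq. (2) with

$$\kappa=1,\qquad h=\nabla\mathcal L,\qquad e_B=\nabla\mathcal L-\nabla\mathcal L_B.$$

Take $K=\{|x|\le\rho\}$. After slightly decreasing $\mu$ and shrinking $\mathcal Y$, (H3) holds throughout $\mathcal Y$. For small $\eta$ it gives $\|F_B'\|\le1-\mu\eta$ and $|F_B(0)|\le\mu\eta\rho$, so (c) holds. Here $A=H$ and $e_B(0,y)=-g_B$.

### 3.2 Minibatching without replacement

As in Ref. [4], we treat an epoch as one Markov transition. Taylor's formula in $\eta$ writes the epoch map exactly as

$$\theta\mapsto\theta-n\eta\nabla\mathcal L(\theta)+\eta^2\tilde b_w(\theta,y,\eta),$$

where $\tilde b_w$ is smooth and $\tilde b_w(\theta_0(y),y,0)=b_w$. Set

$$\kappa=\eta,\qquad h=n\nabla\mathcal L-\eta\langle\tilde b_w\rangle,\qquad e_w=\tilde b_w-\langle\tilde b_w\rangle.$$

The implicit function theorem gives a smooth zero $\theta_\eta(y)=\theta_c+O(\eta^2)$ of $h$. We use the coordinate $x=\theta-\theta_\eta(y)$.

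On a small fixed ball $K$ we have $F_w'=I-n\eta\nabla^2\mathcal L+O(\eta^2)$, and $F_w(0)=O(\eta^2)$. Thus (c) holds for small $\eta$, whether or not the batch losses are convex. At $\eta=0$ we have $A=nH$ and $e_w(0,y)=b_w-\langle b_w\rangle$.

Let $w'$ be obtained from $w$ by moving its first batch $B$ to the end. Over an epoch the gradients sum to $0$ and the Hessians sum to $nH$. Therefore

$$b_w-b_{w'}=(nH-H_B)g_B+H_Bg_B=nHg_B\qquad\text{for all }y\in\mathcal Y. \tag{5}$$

In particular $Q$ is positive definite for WOR as well as for WR.

### 3.3 Nondegeneracy of the extended dynamics

For both schemes we add a parameter $\tau\in[0,1]$ and run the algorithm at learning rate $\eta e^\tau$. Absorbing the resulting factors into $h$ and $e_w$ gives a contracting family with $\lambda=(y,\tau)$. Put

$$R=6(N+k)+4.$$

**Lemma 4.** *There are label directions $c^1,\dots,c^R\in\mathbb R^M$ for which the extended family (4) satisfies $\hat\Sigma_1\succeq cI$, after shrinking $\mathcal Y$ and $\eta_0$.*

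*Proof.* By continuity it suffices to prove that $\hat\Sigma_1$ is nonsingular at $y=y^*$ and $\eta=0$, for each $\tau$. We use the Hautus eigenvector test of control theory.

The null space of $\hat\Sigma_1$ consists of the vectors $p$ with $\hat Qe^{-t\hat A^T}p=0$ for all $t\in[0,1]$. It is invariant under $\hat A^T$ and contained in $\ker\hat Q$. The matrix $\hat A$ is block triangular, and all its diagonal blocks equal the same positive multiple of $H$. A nonzero null space would therefore contain a real eigenvector $(p_0,p_1,\dots,p_R)$ of $\hat A^T$, with $p_1,\dots,p_R$ in a single eigenspace $E$ of $H$. Absorbing $\epsilon$ into these components, we would have

$$p_0\cdot e_w(0,y)+\sum_{j=1}^Rp_j\cdot\partial_je_w(0,y)=0\quad\text{at }y=y^*,\text{ for all }w. \tag{6}$$

We choose the directions so that Eq. (6) has no nonzero solution in $\mathbb R^N\times E^R$.

*With replacement.* If $M>m$ numbers have zero sum over every $m$-subset, they all vanish. Since $\partial_jg_i=c^j_ia_i+H_i\partial_j\theta_0$, Eq. (6) gives

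$$\sum_jc^j_i\,(p_j\cdot a_i)=-p_0\cdot g_i-\sum_jp_j\cdot H_i\,\partial_j\theta_0,\qquad i=1,\dots,M. \tag{7}$$

Let $W_E\subset\mathbb R^M$ be spanned by the vectors $(u\cdot g_i)_i$ and $(p\cdot H_iu)_i$, with $u\in\mathbb R^N$ and $p\in E$. It has dimension at most $N(1+d)$, and it contains the right side of Eq. (7). We want the left side to define an injective map $E^R\to\mathbb R^M/W_E$.

Choose the $c^j$ in turn. Let $W$ be the sum of $W_E$ and the images of the first $j-1$ copies of $E$. By (H2),

$$\dim W\le N(1+d)+(R-1)d\le d(8N+6k+3)<M_*.$$

There is a set $I$ of $\dim W$ coordinates such that no nonzero vector of $W$ vanishes on $I$. Let $c^j$ be the indicator of the complement of $I$. For $p\neq0$, the vector $(c^j_i\,p\cdot a_i)_i$ vanishes on $I$, and it is nonzero because $|I|<M_*$. It is therefore outside $W$. This proves injectivity by induction.

For each $E$, injectivity thus holds off the zero set of a nonzero polynomial in $(c^1,\dots,c^R)$. One choice consequently works for all eigenspaces. With that choice, Eq. (7) forces $p_1=\dots=p_R=0$, and then $p_0=0$ by (H1).

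*Without replacement.* Subtract Eq. (6) for $w'$ from Eq. (6) for $w$, and use Eq. (5). This gives the WR relation for the vectors

$$Hp_0+\sum_j(\partial_jH)p_j\in\mathbb R^N,\qquad Hp_1,\dots,Hp_R\in E.$$

They vanish by the argument above, which did not use (H3). Hence all the $p_j$ vanish. ∎

## 4 Results and Discussion

### 4.1 The local limit theorem

By the stationary law near $\theta_0$ we mean the limiting law, at the ends of rounds, of training started at $\theta_0$. It exists for small $\eta$ by Sec. 3.

**Theorem.** *Fix the smooth losses and the batch size. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^M$ with the following property. Let $y\notin\mathcal N$ and $k\ge4$. Let $\theta_0$ satisfy (H1) and (H2), and also (H3) in the WR case. Then there are $\eta_0,C,c>0$, which may depend on $y$, $\theta_0$ and $k$, such that for every $\eta\in(0,\eta_0]$ the stationary law of $Z=(\theta-\theta_c)/s$ has a density $p_\eta\in C^k(\mathbb R^N)$, and*

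$$\|p_\eta-p_0\|_{C^k(\mathbb R^N)}\le C\eta^{c},\qquad \int|p_\eta-p_0|\,dz\le C\sqrt\eta. \tag{8}$$

*Proof.* We first work on the box $\mathcal Y$ of Sec. 3. Let $\chi\ge0$ be smooth, supported in the interior of $\mathcal Y$, and equal to $1$ near $y^*$. Write $\varphi(\zeta;y,\tau)=\langle e^{i\zeta\cdot X}\rangle$.

*Step 1: Fourier decay on average over the labels.* Fix $\tau$ and $\zeta=|\zeta|u$ with $|\zeta|\ge1$. Let $\bar X$ be the stationary state for an independent history, and put $\psi(y)=u\cdot(X-\bar X)$. Then

$$\int\chi\,|\varphi|^2dy=\Big\langle\int\chi\,e^{i|\zeta|\psi}\,dy\Big\rangle. \tag{9}$$

By Lemma 4, we may apply Lemma 3 to the extended family. Take $\Pi(x,G)=(u\cdot G_j)_{j\le R}$ and condition on the second history. For small $\eta$ this gives, at every $y$,

$$\Pr\big(|\nabla_y\psi(y)|\le2r\big)\le Cr^{R-\delta},\qquad 0<r\le1. \tag{10}$$

Let $\beta$ be a smooth cutoff that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Split Eq. (9) using $\beta(\nabla_y\psi/r)$ and $1-\beta(\nabla_y\psi/r)$. The first part is $O(r^{R-\delta})$ by Eq. (10).

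In the second part, integrate by parts $j$ times along the field $\nabla_y\psi/|\nabla_y\psi|^2$. Each resulting term carries a factor $|\zeta|^{-j}$ and contains $j$ copies of this field, each of size at most $r^{-1}$. It also contains $j$ derivatives in total. Each derivative costs at most $Cr^{-1}\Gamma$, where

$$\Gamma(y)=1+\sum_{l=2}^{j+1}|\nabla_y^l\psi(y)|.$$

Lemma 2 bounds $\langle\Gamma^j\rangle$. The second part is therefore at most $C_j(|\zeta|r^2)^{-j}$.

Take $r=|\zeta|^{-1/2+\delta}$, with $\delta$ small and then $j$ large. We obtain, uniformly in $\tau$ and in small $\eta$,

$$\int\chi\,|\varphi|^2dy\le C|\zeta|^{-(R-1)/2}=C|\zeta|^{-3(N+k)-3/2}. \tag{11}$$

*Step 2: All learning rates at once.* Let $\varphi_*=\sup_\tau|\varphi|\le1$. Lemma 2 gives $|\partial_\tau\varphi|\le C|\zeta|$, where we may take $C\ge1$. So $|\varphi|\ge\varphi_*/2$ on an interval of length at least $\varphi_*/(2C|\zeta|)$, and

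$$\varphi_*^3\le8C|\zeta|\int_0^1|\varphi|^2d\tau.$$

Eq. (11) and Hölder's inequality now yield

$$\int\chi\,\varphi_*\,dy\le C|\zeta|^{-N-k-1/6}.$$

Apply this at the base rates $\eta_l=e^{-l}$, for $l\ge l_0$. Put

$$\rho_l=\eta_l^{-1/(4(N+k+3))},\qquad I_l(y)=\int_{|\zeta|>\rho_l}|\zeta|^k\varphi_*\,d\zeta.$$

Then $\int\chi I_l\,dy\le C\rho_l^{-1/6}$, so $\sum_l\rho_l^{1/12}I_l$ is integrable against $\chi$. For almost every $y$ near $y^*$ we conclude that

$$I_l(y)\le C(y)\,\rho_l^{-1/12}\qquad\text{for all }l\ge l_0. \tag{12}$$

*Step 3: Convergence.* Fix such a $y$. Every small learning rate has the form $\eta=\eta_le^\tau$. The corresponding $Z$ is a translate of $e^{-\tau/2}X$ for WR, and of $e^{-3\tau/2}X$ for WOR. By Eq. (12), its characteristic function $\varphi_Z$ satisfies

$$\int_{|\zeta|>5\rho_l}|\zeta|^k|\varphi_Z|\,d\zeta\le C(y)\rho_l^{-1/12}.$$

For the remaining frequencies, apply Lemma 1 with base rate $\eta$ and $\tau=0$. Then $Z$ differs from $X$ by a deterministic shift $O(\sqrt\eta)$, and $\Sigma_\infty=\Sigma+O(\eta)$. Hence

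$$\int_{|\zeta|\le5\rho_l}(1+|\zeta|)^k\big|\varphi_Z-e^{-\zeta\cdot\Sigma\zeta/2}\big|\,d\zeta\le C\sqrt\eta\,\rho_l^{N+k+3}\le C\eta^{1/4}.$$

The Gaussian tail beyond $5\rho_l$ is smaller than any power of $\eta$. Fourier inversion gives the density and the first bound in Eq. (8). Appendix C deduces the second bound from the first.

*Step 4: A single null set.* Each pair $(\theta_0,y^*)$ satisfying the hypotheses has a neighbourhood in which the only critical points are the $(\theta_0(y),y)$. In that neighbourhood we have excluded a null set of labels. For each $k$, countably many such neighbourhoods cover all the pairs. Let $\mathcal N$ be the union of their null sets. ∎

The regression network of Ref. [4] has $N=7$ and $M=200$. For a model of that size, with simple Hessian spectrum and the $a_i$ in general position, (H2) holds up to $k=16$.

### 4.2 Entropy production and fluctuation theorems

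We can now evaluate the FP expressions on the true stationary density $P^s=e^{-\Phi}$ of SGD. Using the linearized current of Ref. [4], define

$$v(\theta)=-\eta qH(\theta-\theta_c)+D_0\nabla\Phi(\theta)$$

where $P^s>0$. For a stationary trajectory $\theta^{(t)}$, indexed by rounds, and a fixed $T>0$, put

$$\sigma_\eta=\sum_{0\le t<T/\eta}v(\theta^{(t)})\cdot D_0^{-1}\big(\theta^{(t+1)}-\theta^{(t)}\big).$$

This is the trajectory functional used in Ref. [4]. It is not the likelihood ratio of forward and reversed paths of the discrete chain.

**Corollary.** *Under the hypotheses of the theorem, the following hold as $\eta\to0$.*

*(i) The rescaled pseudopotential $-\log p_\eta$ converges to $-\log p_0$ in $C^k$ on compact sets. The Shannon entropy of $P^s$ is $\frac12\log\det(2\pi e\,s^2\Sigma)+o(1)$.*

*(ii) The entropy production rate per step satisfies*

$$\frac1{\eta q}\int v\cdot D_0^{-1}v\,P^sd\theta\ \to\ \varsigma(Q):=2\operatorname{tr}(HQ^{-1}HS)-\operatorname{tr}H,$$

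*where $HS+SH=Q$.*

*(iii) $\sigma_\eta$ converges in law to a variable $\sigma$ that obeys the detailed fluctuation theorem: $\langle U(-\sigma)\rangle=\langle e^{-\sigma}U(\sigma)\rangle$ for all measurable $U\ge0$. In particular $\langle e^{-\sigma}\rangle=1$.*

The limit in (ii) is the Gaussian rate given in Ref. [4]. The integral contains the Fisher information of $P^s$, which convergence in law does not control.

The function $\varsigma$ is unchanged when $Q$ is replaced by a positive multiple of $HQH$. Ref. [4] found that the WOR diffusion matrix has approximately this form. The next statement bounds the error.

**Proposition.** *Assume (H1), and suppose that $\|H^{-1}\|$, $\|Q_{\rm WR}^{-1}\|$, and all $|g_B|$ and $\|H_B\|$ are at most $b$. Then, for large $n$,*

$$Q_{\rm WOR}=\frac{n^3}{12}\big(HQ_{\rm WR}H+O(n^{-1/2})\big),\qquad \varsigma(Q_{\rm WOR})=\varsigma(Q_{\rm WR})+O(n^{-1/2}),$$

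*with constants depending only on $b$ and $N$.*

Switching to WOR thus multiplies the variance by a factor of order $(\eta n)^2$, but with many batches per epoch it leaves the limiting dissipation per step almost unchanged. The corollary and the proposition are proved in Appendix D.

### 4.3 Sharpness and scope

*Number of examples.* More than $N$ examples are needed in general. For $\ell_i=\frac12|\theta-y_ix_i|^2$ with inputs $x_i\in\mathbb R^N$, the stationary law lies in the affine hull of the points $y_ix_i$. It is singular for all labels when $M\le N$. For fixed $k$ and $d=1$, (H2) therefore has the optimal order in $N$.

*Rate.* Take WR with $N=m=1$ and $\ell_i=\frac12(\theta-y_i)^2$, so that $Z=\sqrt\eta\sum_{t\ge0}(1-\eta)^t(y_{i_t}-\bar y)$. If $m_3$ is the third central moment of the labels, expanding in cumulants gives

$$\log\langle e^{iZ}\rangle=-\Sigma/2-i\,m_3\sqrt\eta/18+O(\eta).$$

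When $m_3\neq0$, the average $\langle\sin Z\rangle$ has exact order $\sqrt\eta$. The total variation rate in Eq. (8) therefore cannot be improved for WR.

*The null set.* In the same example, let half the labels be $+1$ and half $-1$. The hypotheses hold for large $M$, and $Z$ is a rescaled Bernoulli convolution with parameter $1-\eta$. Removing $\mathcal N$ would prove absolute continuity for every parameter near one, a question that goes back to Erdős [9, 10]. We make no claim about any prescribed label vector, and in particular none about discrete class labels.

## 5 Conclusions

Under (H1) and (H2), and (H3) for WR, minibatch noise alone produces a $C^k$ stationary density for almost every label vector and all small learning rates. The pseudopotential and the entropy production can then be defined from the algorithm's own stationary law, and they converge to the values predicted by the FP theory.

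Several questions remain. The threshold $\eta_0$ comes from a compactness argument at fixed $M$ and $N$, and an explicit value would be needed to compare with practical training. Nonconvex WR dynamics can make rare excursions that destroy the contraction we use. Finally, in overparameterized models the WR Gaussian is degenerate, so a local limit theorem there would have to take a different form.

## Appendix A: Moments, linearization and sensitivities

**Proof of Lemma 1.** We suppress $\lambda$. Write $f_w(z)=\bar f(z)+\sqrt\eta\,e_w(sz)$, where $\bar f=\langle f_w\rangle$. By (b) and (c), $|\bar f(z)|\le(1-\mu\eta)|z|$. The second term has mean zero and size at most $C\sqrt\eta$. Taylor's formula and Young's inequality give

$$\langle|f_w(z)|^p\rangle\le(1-\mu\eta)^2|z|^p+C_p\eta(1+|z|^{p-2})\le(1-\mu\eta)|z|^p+C_p'\eta.$$

Iterating proves the moment bound.

The difference from the linear recursion satisfies

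$$X_{t+1}-Y_{t+1}=(I-\eta A)(X_t-Y_t)+O(\eta s|X_t|^2)+\sqrt\eta\,\big(e_w(sX_t)-e_w(0)\big).$$

The last terms are martingale differences of size $O(\sqrt\eta\,s|X_t|)$. Solve this recursion, and sum the middle terms by the triangle inequality and the last terms by orthogonality. The result has $L^2$ norm at most $Cs(1+|z|^2)$, and $s\le\sqrt\eta$.

For $z=0$, the vector $Y_t$ is a sum of independent centred terms $\sqrt\eta(I-\eta A)^je_{w_j}(0)$. Their third absolute moments sum to $O(\sqrt\eta)$. Their covariances sum to $\Sigma_{\eta t}+O(\eta)$, because

$$\|(I-\eta A)^j-e^{-j\eta A}\|\le Cj\eta^2e^{-\mu\eta j}.$$

Replacing each term by a Gaussian with the same covariance changes the characteristic function by at most $C\sqrt\eta|\zeta|^3$ in total. Together with the $L^2$ bound, this proves Eq. (3). The statements about $X$ follow as $t\to\infty$. ∎

**Proof of Lemma 2.** The maps (4) have the form (2), with

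$$\hat h=\big(h,\ h'G_j+\epsilon\partial_jh\big),\qquad \hat e_w=\big(e_w,\ e_w'G_j+\epsilon\partial_je_w\big).$$

Properties (a) and (b) are inherited, since $h(0,\lambda)=0$ for all $\lambda$.

Choose $C_1>0$ with $|\partial_jF_w|\le C_1\mu\eta$. The set of $(x,G)$ with $x\in K$ and all $|G_j|\le C_1\epsilon$ is then invariant. On this set the Jacobian of $\hat F_w$ has diagonal blocks $F_w'$ and an off-diagonal part of norm at most $C\epsilon\eta$. For small $\epsilon$, property (c) holds with $\mu/2$.

Finite compositions of the $\hat F_w$, started at $0$, give the corresponding compositions of the $F_w$ together with $\epsilon$ times their derivatives. They converge uniformly in $\lambda$, so the limit may be differentiated. Repeating the construction gives derivatives of every order, and Lemma 1 bounds their moments. ∎

## Appendix B: Concentration on arbitrarily small scales

We prove Lemma 3. The idea is to start the chain from a bounded density. This chain approaches the stationary one exponentially fast, while the bound on its density grows at an arbitrarily small exponential rate.

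Fix $T\ge1$, and let $f$ be the composition of $\lceil T/\eta\rceil$ independent rescaled maps. Since $F_w'=I+O(\eta)$ on a convex set, $f$ is injective for small $\eta$. Also $F_w''=O(\eta)$. The chain rule gives constants $L,C$, independent of $T$, such that

$$\operatorname{Lip}f\le e^{-\mu T},\qquad |\det f'|^{-1}\le e^{LT},\qquad \|f''\|\le CTs. \tag{B1}$$

Increase $L$ so that $\operatorname{tr}A\le L$. Fix $p>\max(\nu,L/\mu)$, and put $V(z)=(1+|z|)^{-p}$. Then

$$|z|\ge1,\quad|z'|\ge e^{\mu T}|z|/2\quad\Longrightarrow\quad e^{LT}V(z')\le4^pV(z). \tag{B2}$$

Densities evolve under $f$ by a positive operator $\mathcal P$, with

$$\mathcal PV(z)=\big\langle V(f^{-1}z)\,|\det f'(f^{-1}z)|^{-1}\big\rangle.$$

The quantity in brackets is taken to be zero when $z$ is outside the image of $f$.

**Claim.** *There is $C_0\ge1$, independent of $T$, such that $\mathcal PV\le C_0V$ for all $\lambda$ and all $\eta\le\eta_1(T)$.*

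*Distant points.* Let $\xi=f(0)$ and $|z|\ge1$. If $|\xi|\le|z|/2$, then $z'=f^{-1}z$ satisfies the hypothesis of Eq. (B2). The complementary event has probability at most $C|z|^{-p-1}$, by Lemma 1. Hence

$$\mathcal PV(z)\le4^pV(z)+Ce^{LT}|z|^{-p-1}\le(4^p+1)V(z)$$

outside a ball whose radius $\rho_T$ does not depend on $\eta$ or $\lambda$.

*Points in the ball.* Take any sequence $\eta\to0$, with arbitrary parameters and points $|z_\eta|\le\rho_T$. Pass to a subsequence along which $z_\eta\to z$ and the matrices $A,Q$ converge. We use the same letters for their limits.

By Lemma 1, $\xi$ converges in law to the centred Gaussian with covariance $\Sigma_T$, whose density we call $\mathcal G_T$. The same lemma gives

$$f(z')-\xi-e^{-TA}z'\to0$$

in probability for each $z'$. By Eq. (B1), this convergence is uniform on compact sets. Since $f''\to0$, we also have $f'\to e^{-TA}$ in probability, uniformly on compact sets.

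Fix $b>0$. On the event $|f^{-1}z_\eta|\le b$, we therefore have $f^{-1}z_\eta=e^{TA}(z-\xi)+o(1)$, and the inverse determinant is $e^{T\operatorname{tr}A}+o(1)$, both in probability. The complementary event contributes at most $e^{LT}b^{-p}$. Use bounded convergence, let $b\to\infty$, and change variables. This gives

$$\limsup\mathcal PV(z_\eta)\le\int V(z')\,\mathcal G_T(z-e^{-TA}z')\,dz'. \tag{B3}$$

Because $cI\preceq\Sigma_T\preceq CI$ for all $T\ge1$, we have $\mathcal G_T(x)\le Ce^{-c|x|^2}$ with constants independent of $T$. In particular the integral in Eq. (B3) is at most $C$.

For $|z|\ge1$, the region $|e^{-TA}z'|\le|z|/2$ contributes at most $Ce^{-c|z|^2/4}$. In the remaining region Eq. (B2) applies, and the Gaussian factor has integral $e^{T\operatorname{tr}A}\le e^{LT}$. This region contributes at most $4^pV(z)$.

Thus Eq. (B3) is at most $C_1V(z)$, with $C_1$ independent of $T$. The sequence was arbitrary, so $\mathcal PV\le(C_1+1)V$ throughout the ball for all small $\eta$. This proves the claim.

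*Iteration.* Start one chain from the uniform density on a fixed ball about $0$ inside $K$, and another from the stationary law. Drive both with the same $j$ independent copies of $f$. Call the results $\tilde X$ and $X$. The density of $\tilde X$ is at most $CC_0^jV$, and $\langle|X-\tilde X|\rangle\le Ce^{-\mu Tj}$.

The integral of $V$ over any translate of $\ker\Pi$ is bounded. Hence

$$\Pr(|\Pi X-\gamma|\le r)\le\Pr(|\Pi\tilde X-\gamma|\le2r)+\Pr(|X-\tilde X|>r)\le CC_0^jr^R+Ce^{-\mu Tj}/r.$$

Choose $T$ so large that $(\nu+1)\log C_0\le\delta\mu T$, and then take $j=\lceil(R+1)\log(1/r)/(\mu T)\rceil$. The right side is at most $Cr^{R-\delta}$. ∎

## Appendix C: The rate in total variation

We fix labels for which the first bound in Eq. (8) holds, and let constants depend on them. Take $\tau=0$, and let $p$ be the density of $X$. It is a translate of $p_\eta$ by $O(\sqrt\eta)$, and it vanishes outside $K/s$.

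*Decay of derivatives.* Compare $p$ with its cubic Taylor polynomial on a ball of radius $r\le1$ about $z$. Equivalence of norms on polynomials gives, for $j\le3$,

$$|\nabla^jp(z)|\le C\Big(r\|p\|_{C^4}+r^{-N-3}\Pr(|X-z|\le1)\Big).$$

The $C^4$ norm and all moments of $X$ are bounded uniformly in $\eta$. Choosing $r=(1+|z|)^{-l}$ shows that, for every $l$,

$$\sum_{j\le3}|\nabla^jp(z)|\le C_l(1+|z|)^{-l}. \tag{C1}$$

*An approximate stationary equation.* Let $\mathcal A=-Az\cdot\nabla+\frac12Q:\nabla^2$ be the Ornstein-Uhlenbeck generator. The increment $\Delta_w(z)=f_w(z)-z$ has size $O(\sqrt\eta(1+|z|))$, and its derivatives of positive order are $O(\eta)$. By (a) and (b),

$$\langle\Delta_w\rangle=-\eta Az+\eta^{3/2}r_1(z),\qquad\langle\Delta_w\Delta_w^T\rangle=\eta Q+\eta^{3/2}r_2(z),$$

where $r_1,r_2$ and their derivatives are $O((1+|z|)^2)$.

For a smooth function $u$, stationarity and Taylor's formula give

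$$\begin{aligned}0={}&\eta\int(\mathcal Au)\,p+\eta^{3/2}\int\big(r_1\cdot\nabla u+\tfrac12r_2:\nabla^2u\big)p\\&+\Big\langle\int_0^1\frac{(1-t)^2}2\int\nabla^3u(z+t\Delta_w)[\Delta_w,\Delta_w,\Delta_w]\,p\,dz\,dt\Big\rangle.\end{aligned}$$

In the last two terms, integrate by parts until no derivative falls on $u$. This is possible in the final term because $z\mapsto z+t\Delta_w(z)$ has Jacobian $I+O(\eta)$ and bounded higher derivatives. There are no boundary terms, since $p$ is $C^4$ on $\mathbb R^N$ and compactly supported. Eq. (C1) then yields

$$\Big|\int(\mathcal Au)\,p\Big|\le C\sqrt\eta\ \sup_z\frac{|u(z)|}{1+|z|}. \tag{C2}$$

*Comparison with the Gaussian.* We finish by the generator form of Stein's method. Let $U$ be smooth and compactly supported with $|U|\le1$. Let $\bar U$ be its mean under the centred Gaussian with covariance $\Sigma_\infty$, and put $u_t=e^{t\mathcal A}U-\bar U$.

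The transition law of $\mathcal A$ is Gaussian with mean $e^{-tA}z$ and covariance $\Sigma_t$. Since $Q$ is uniformly positive definite, comparing this law with the stationary Gaussian gives $|u_t(z)|\le C(1+|z|)e^{-\mu t}$. By Eq. (C2),

$$\Big|\int Up-\bar U\Big|=\Big|\int_0^\infty\!\!\int(\mathcal Au_t)\,p\,dz\,dt\Big|\le C\sqrt\eta.$$

Take the supremum over $U$. Finally, shifting the Gaussian by $O(\sqrt\eta)$ and changing its covariance by $O(\eta)$ costs $O(\sqrt\eta)$ in $L^1$. This proves the second bound in Eq. (8). ∎

## Appendix D: Thermodynamic quantities

**Proof of the corollary.** Here $A=qH$, and $Q,\Sigma$ are as in Eq. (1). Eq. (C1) also holds for $p_\eta$.

(i) The first statement follows from Eq. (8) and $p_0>0$. For the entropy, use $p_\eta|\log p_\eta|\le C\sqrt{p_\eta}$, Eq. (C1) and dominated convergence.

(ii) Put $\omega_\eta(z)=-2Q^{-1}Az-\nabla\log p_\eta(z)$. Then

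$$D_0^{-1}v=\omega_\eta/s,\qquad v\cdot D_0^{-1}v=\tfrac\eta2\,\omega_\eta\cdot Q\,\omega_\eta.$$

By (i), $\omega_\eta$ converges locally uniformly to $\omega(z)=(\Sigma^{-1}-2Q^{-1}A)z$.

To control the tails, let $\Gamma(z)$ be the $C^2$ norm of $p_\eta$ on the unit ball about $z$. Nonnegativity of $p_\eta$ gives

$$0\le p_\eta(z)-t|\nabla p_\eta(z)|+t^2\Gamma(z)/2,\qquad0\le t\le1.$$

Where $p_\eta>0$, taking $t=\sqrt{p_\eta/\Gamma}$ shows that $|\nabla p_\eta|^2/p_\eta\le3\Gamma$. By Eq. (C1), dominated convergence applies. The limit is

$$\tfrac12\int\omega\cdot Q\,\omega\;p_0\,dz=2\operatorname{tr}(AQ^{-1}A\Sigma)-\operatorname{tr}A=q\,\varsigma(Q),$$

where we used $\operatorname{tr}(Q\Sigma^{-1})=2\operatorname{tr}A$ and $S=q\Sigma$.

(iii) We have $\sigma_\eta=\sum_t\omega_\eta(Z_t)\cdot(Z_{t+1}-Z_t)$. Locally uniformly in $z$, one round has mean increment $-\eta Az+o(\eta)$, covariance $\eta Q+o(\eta)$, and size $O(\sqrt\eta)$. The initial laws converge as well. These are the hypotheses of the diffusion approximation theorem [17], so $Z_{\lfloor t/\eta\rfloor}$ converges in law to the stationary solution of $dZ=-AZ\,dt+Q^{1/2}dW$.

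Stochastic integrals converge in law if integrand and integrator converge jointly, and if the integrators split into martingales with bounded expected quadratic variation and processes with bounded expected total variation [18]. Joint convergence follows from the local uniform convergence of $\omega_\eta$. The two bounds follow from (a), (b) and Lemma 1. Hence $\sigma_\eta$ converges in law to

$$\sigma=\int_0^T\omega(Z)\cdot dZ.$$

The Itô and Stratonovich integrals agree, because $\operatorname{tr}[(\Sigma^{-1}-2Q^{-1}A)Q]=0$. Thus $\sigma$ is the total entropy production of a stationary diffusion with constant positive definite diffusion matrix. This quantity satisfies the detailed fluctuation theorem [19]. ∎

**Proof of the proposition.** Put $u_t=\sum_{t'\le t}g_{B_{t'}}$ and $E_t=\sum_{t'\le t}(H_{B_{t'}}-H)$. Then

$$b_w=H\sum_{t=1}^n(n-t)g_{B_t}+\sum_{t=1}^n(H_{B_t}-H)\,u_{t-1}. \tag{D1}$$

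The $g_{B_t}$ are exchangeable and sum to zero, so distinct ones have cross-covariance $-Q_{\rm WR}/(n-1)$. The first term in Eq. (D1) therefore has covariance

$$\frac{n^2(n+1)}{12}\,HQ_{\rm WR}H.$$

Given the unordered partition, $-u_t$ and $-E_t$ are sums of $n-t$ draws without replacement from bounded populations with mean zero. Convex moments of such sums are at most those for independent draws [20]. Both therefore have $L^4$ norm $O(\sqrt{n-t})$.

Given the earlier batches, $H_{B_t}-H$ has mean $-E_{t-1}/(n-t+1)$. Split the second term in Eq. (D1) into its martingale part and its conditional means. The martingale part has squared $L^2$ norm $O(\sum_t(n-t+1))=O(n^2)$. Each conditional mean has $L^2$ norm $O(1)$, by Hölder's inequality. The second term is thus $O(n)$ in $L^2$, and the Cauchy-Schwarz inequality gives the formula for $Q_{\rm WOR}$.

Replacing $Q$ by $cHQH$ replaces $S$ by $cHSH$, which leaves $\varsigma$ unchanged. Since $\varsigma$ is smooth in the pair of positive definite matrices $(H,Q)$, the second formula follows. ∎
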